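# A priori Lagrange multipliers in the iterated Tikhonov Kaczmarz method: the critical discrepancy constant and almost sure failure of the stopping rule in image deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the discrepancy principle ever stops the iterated Tikhonov Kaczmarz method for a linear system $A_ix=y_i$ when the Lagrange multipliers are fixed in advance. For two or more equations and nondecreasing multipliers we compute the critical discrepancy constant. Above it the method always stops and regularizes, and below it the method may run forever. For geometric multipliers and operators linked by a Hölder stability estimate, some discrepancy constant works for all data and initial guesses if and only if the seminorms $\|A_ix\|$ are equivalent.

Our main result concerns continuous periodic Gaussian deblurring, with the image split into strips. Let the multipliers be geometric, or equal to $(k+1)^\beta$ with any $\beta>0$, and let the initial guess differ from the solution. Let the noise be Gaussian and square integrable, with power spectrum bounded below by a negative power of the frequency. Then, almost surely, for every discrepancy constant and all sufficiently small noise amplitudes, the method never stops and its residuals tend to infinity. Testing the residual after the step restores regularization for all nondecreasing multipliers.

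**Keywords:** ill-posed problems, iterated Tikhonov method, Kaczmarz method, discrepancy principle, image deblurring

## 1. Introduction

This article concerns the stopping rule of the *iterated Tikhonov Kaczmarz* (iTK) method. Filippozzi, Rabelo, Boiger and Leitão [8] analyze a range-relaxed *a posteriori* choice of its Lagrange multipliers. They compare it numerically with two *a priori* choices, one stationary and one geometric. We ask whether these competitors stop at all.

Let $X,Y_0,\dots,Y_{N-1}$ be real Hilbert spaces, and let $A_i:X\to Y_i$ be linear with $\|A_i\|\le C$. The task is to solve

$$A_ix=y_i,\qquad i=0,\dots,N-1,\tag{1}$$

from data $y_i^\delta$ with known noise levels $\delta_i>0$:

$$\|y_i^\delta-y_i\|\le\delta_i .\tag{2}$$

### 1.1. Iterated Tikhonov methods and the discrepancy principle

Fix multipliers $\lambda_k>0$, a constant $\tau>1$ and an initial guess $x_0^\delta=x_0$. With $i=[k]:=k\bmod N$, put

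$$r_k=A_ix_k^\delta-y_i^\delta,\qquad s_k=(I+\lambda_kA_iA_i^*)^{-1}r_k,\qquad h_k=-\lambda_kA_i^*s_k .\tag{3}$$

Thus $r_k$ is the residual at $x_k^\delta$, and $s_k$ is the residual at $x_k^\delta+h_k$. The iTK method is

$$x_{k+1}^\delta=\begin{cases}x_k^\delta+h_k,&\text{if }\|r_k\|>\tau\delta_i\quad\text{(an active step)},\\ x_k^\delta,&\text{otherwise.}\end{cases}\tag{4}$$

The steps $nN,\dots,nN+N-1$ form the $n$th *cycle*. The stopping index $k_*\le\infty$ is the start of the first cycle with no active step.

For $N=1$ and a solution $x^\dagger$, spectral calculus gives

$$\|s_k\|\le\delta_0+\tfrac12\|x_0-x^\dagger\|(\lambda_0+\dots+\lambda_k)^{-1/2},\qquad k<k_*.$$

So the method stops whenever $\sum\lambda_k=\infty$. With geometric multipliers it needs $O(|\log\delta_0|)$ steps, and it is order optimal by Hanke and Groetsch [10].

### 1.2. Kaczmarz type methods with a priori multipliers

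The skipping rule in (4) goes back to [9]. For a constant multiplier $\lambda$, the usual monotonicity argument requires $\tau>1+\lambda C^2$ (see [2]). A stationary variant that tests $s_k$ in place of $r_k$ is analyzed in [5]. Recent discrepancy principles for stochastic methods [12, 16] concern explicit steps of bounded size. Limit cycles and noise propagation for the classical Kaczmarz method are studied in [3, 7]. We know of no analysis of (4) with unbounded a priori multipliers and $N\ge2$.

The question is suggested by [8, table 1]. In that deblurring test, the geometric method runs for 111, 116 and 119 cycles at noise levels of 10%, 1% and 0.1%. Its multiplier doubles in each cycle, so it exceeds $10^{33}$ in all three runs. We prove the following for $N\ge2$.

* **The critical constant** (theorems 4.1 and 4.2). For nondecreasing multipliers put $\Lambda=C^2\sup_k\lambda_k$ and
$$\tau^*(\Lambda)=\begin{cases}\dfrac{2+2\Lambda}{2+\Lambda},&\Lambda\le\sqrt2,\\[2mm] \dfrac{2+\Lambda}{\sqrt{3+2\Lambda}},&\Lambda\ge\sqrt2,\end{cases}\qquad \tau^*(\infty)=\infty.\tag{5}$$
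If $\tau>\tau^*(\Lambda)$, the method stops and regularizes. If $\tau<\tau^*(\Lambda)$, it need not stop.
* **Geometric multipliers** (theorem 4.3). Among systems with a Hölder stability estimate between the equations, we characterize those for which some $\tau$ guarantees termination.
* **Deblurring** (theorem 5.3). For the continuous periodic version of the test problem in [8], failure is almost sure under small Gaussian noise satisfying (A3) below. This holds for every $\tau$ and every initial guess other than the solution, with geometric multipliers or any positive power $(k+1)^\beta$.
* **A remedy** (theorem 4.1). With the test from [5], every nondecreasing sequence of multipliers gives a regularization method.

The deblurring result has a simple mechanism. A step with a large multiplier fits the noise on its own strip. The blurred iterate is analytic, so this fit is continued to the next strip, where it is large.

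### 1.3. Outline of the article

Section 2 collects assumptions and estimates, the main one being proposition 2.4. Section 3 treats exact data and section 4 treats noisy data. Section 5 deals with image deblurring, and section 6 lists what remains open.

## 2. The iTK method with a priori multipliers

We first state the hypotheses, then describe an auxiliary linear iteration, and finally derive the estimates used later. The letter $K$ denotes constants that may change from line to line.

### 2.1. Main assumptions

The following is assumed throughout.

**(A1)** $N\ge2$, and (1) is solvable. The solution nearest to $x_0$ is denoted by $x^\dagger$.

The other conditions are imposed only where named.

**(A2)** For some $\alpha\in(0,1)$, we have $\|A_jx\|\le K\|A_ix\|^\alpha\|x\|^{1-\alpha}$ for all $i,j,x$.

**(M1)** The sequence $(\lambda_k)$ is nondecreasing.

**(M2)** $c_1q^k\le\lambda_k\le c_2q^k$ for some $q>1$ and $c_1,c_2>0$.

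**(M3)** $\lambda_k\ge c(k+1)^\beta$ for some $c,\beta>0$. If $\beta\le1$, then also $\lambda_{k+1}/\lambda_k=1+O(1/k)$.

The choice $\lambda_k=2^{\lfloor k/N\rfloor+1}$ of [8] satisfies (M1)–(M3). Every positive power $(k+1)^\beta$ satisfies (M1) and (M3).

### 2.2. Description of the free iteration

The *free iteration* is (4) with every step declared active. For exact data and $\delta_i=0$ it coincides with (4). In that case we write $x_k$ for the iterates, and

$$e_k=x_k-x^\dagger,\qquad e_{k+1}=(I+\lambda_kA_{[k]}^*A_{[k]})^{-1}e_k,\qquad b_k=A_{[k]}e_k .$$

All $e_k$ are orthogonal to $\mathcal N=\bigcap_i\mathcal N(A_i)$, and they are nonzero if $e_0\neq0$. Under (A2) every $A_i$ has null space $\mathcal N$, so $x_0\ne x^\dagger$ implies $b_k\neq0$ for all $k$.

For data $y_i^\delta=y_i+\varepsilon\eta_i$, the residuals of the free iteration are

$$r_k=b_k+\varepsilon L_k\eta,\qquad L_k\eta:=A_{[k]}z_k-\eta_{[k]} .\tag{6}$$

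Here $(z_k)$ is the free iteration with data $\eta=(\eta_i)$ and $z_0=0$. Each $L_k$ is linear and bounded. If the residuals (6) satisfy $\|r_k\|>\tau\delta_{[k]}$ for all $k$, then (4) coincides with the free iteration and never stops.

### 2.3. Preliminary results

**Proposition 2.1.** *For arbitrary data and any $z\in X$, an active step with $i=[k]$ satisfies*

$$\|x_k^\delta-z\|^2-\|x_{k+1}^\delta-z\|^2=\|h_k\|^2+2\lambda_k\|s_k\|^2+2\lambda_k\langle s_k,y_i^\delta-A_iz\rangle .\tag{7}$$

*Proof.* The left side equals $\|h_k\|^2-2\langle h_k,x_{k+1}^\delta-z\rangle$. Insert $h_k=-\lambda_kA_i^*s_k$ and $A_ix_{k+1}^\delta=s_k+y_i^\delta$. □

**Lemma 2.2.** *If $M$ is self-adjoint and $0\le M\le\Lambda I$ with $0<\Lambda<\infty$, then*

$$2\|s\|\,\|(I+M)s\|\le\tau^*(\Lambda)\,\langle(2I+M)s,s\rangle\qquad\text{for all }s.$$

*The constant is best possible among positive definite $2\times2$ matrices.*

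*Proof.* Let $\|s\|=1$ and $t=\langle Ms,s\rangle\in[0,\Lambda]$. Since $M^2\le\Lambda M$, we have $\|(I+M)s\|^2\le1+(2+\Lambda)t$. On $[0,\Lambda]$, the function $2\sqrt{1+(2+\Lambda)t}/(2+t)$ is largest at

$$t=\min\Big\{\Lambda,\frac{2+2\Lambda}{2+\Lambda}\Big\},$$

where it equals $\tau^*(\Lambda)$. Equality is attained for $M=\operatorname{diag}(0,\Lambda)$, which is a limit of admissible positive definite matrices. □

Part (b) of the next lemma follows the numerical range argument used for products of projections in [1, 6].

**Lemma 2.3.** *Let $0\le J_l\le I$ be self-adjoint, $D_l=I-J_l$ and $T=J_{N-1}\cdots J_0$.*

(a) *Put $v_0=v$, $v_{l+1}=J_lv_l$ and $a=\sum_{l<N}\|D_l^{1/2}v_l\|$. Then $a^2\le N(\|v\|^2-\|Tv\|^2)$, and $\|D_l^{1/2}v\|\le a$ for every $l$.*

(b) *$\|T^{n-1}(I-T)\|\le24N/n$ for $n\ge1$.*

*Proof.* From $J_l^2\le J_l$ we get $\|D_l^{1/2}v_l\|^2\le\|v_l\|^2-\|v_{l+1}\|^2$. Also $\|v_{l+1}-v_l\|\le\|D_l^{1/2}v_l\|$. The Cauchy–Schwarz and triangle inequalities give (a).

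For (b), complexify the space. Let $\|v\|=1$ and $\zeta=\langle Tv,v\rangle$. By (a),

$$|1-\zeta|=\Big|\sum_l\langle D_lv_l,v\rangle\Big|\le a^2\le N(1-|\zeta|^2)\le2N(1-|\zeta|).$$

Hence $|\zeta^{n-1}(1-\zeta)|\le2N/n$. By Crouzeix's theorem [4], $\|p(T)\|$ is at most $12$ times the supremum of $|p|$ on the numerical range of $T$, for every polynomial $p$. This proves (b). □

Suppose now that each equation is solvable separately, although the system need not be. The next result shows that growing multipliers make the iteration follow each equation in turn.

**Proposition 2.4.** *Let $z_0,w_0,\dots,w_{N-1}$ have norm at most $W$. Let $(z_k)$ be the free iteration with data $A_iw_i$, so that $s_k=A_{[k]}(z_{k+1}-w_{[k]})$. Then:*

(a) *$\|z_{k+1}\|^2+2\lambda_k\|s_k\|^2\le(k+2)W^2$.*

(b) *If $\lambda_{k+1}/\lambda_k=1+O(1/k)$, then $\sqrt{\lambda_k}\,\|s_k\|\le KW\log(k+2)$.*

*In particular, (M3) implies $\|s_k\|\le KW(k+1)^{-\gamma}$ for some $\gamma>0$. The constants depend only on $N$ and the multipliers.*

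*Proof.* By (7) with $z=0$,

$$\|z_k\|^2-\|z_{k+1}\|^2=\|h_k\|^2-2\langle h_k,w_{[k]}\rangle+2\lambda_k\|s_k\|^2\ge2\lambda_k\|s_k\|^2-W^2 .\tag{8}$$

Summation gives (a). For (b), fix $k$ and freeze the multiplier at $\lambda=\lambda_k$. Put $J_i=(I+\lambda A_i^*A_i)^{-1}$ and $P_{m,l}=J_{[m]}\cdots J_{[l]}$ for $l\le m$.

**Step 1: smoothing estimates** (compare [17] for projections). We claim that, with $K=K(N)$,

$$\sqrt\lambda\,\|A_{[m]}P_{m,l}\|\le\frac K{\sqrt{m-l+1}}\quad(l\le m),\qquad \lambda\|A_{[m]}P_{m,l}A_{[l]}^*\|\le\frac K{m-l}\quad(l<m).\tag{9}$$

If $P_{m,l}$ has fewer than $N$ factors, the first bound follows from $\sqrt\lambda\|A_iJ_i\|\le1/2$. Otherwise let $T=P_{m,m-N+1}$. Identity (7) with zero data gives

$$2\lambda\|A_{[m]}Tv\|^2\le\|v\|^2-\|Tv\|^2\le2\|v\|\,\|v-Tv\|.$$

Replace $v$ by $T^{n-1}v$ and use lemma 2.3(b). This yields $\lambda\|A_{[m]}T^n\|^2\le24N/n$, and $n=\lfloor(m-l+1)/N\rfloor$ gives the first bound.

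The same argument applies to the reversed cyclic order. Taking adjoints, we get the same bound for $\sqrt\lambda\|P_{m,l}A_{[l]}^*\|$. Splitting $P_{m,l}$ in the middle proves the second bound.

**Step 2: the stationary iteration.** For $j\le k$, let $u_j$ be the result of the free steps $j,\dots,k$, started from $0$, with data $A_iw_i$ and constant multiplier $\lambda$. Then $u_k-w_{[k]}=-J_{[k]}w_{[k]}$, so $\sqrt\lambda\|A_{[k]}(u_k-w_{[k]})\|\le W/2$.

For $j'<j$ we have $u_{j'}-u_j=P_{k,j}v$, where $\|v\|\le W\sqrt{j-j'}$ by (8). If $j-j'\le k-j+1$, then (9) gives $\sqrt\lambda\|A_{[k]}(u_{j'}-u_j)\|\le KW$. Repeatedly doubling the number of steps, we obtain

$$\sqrt\lambda\,\|A_{[k]}(u_j-w_{[k]})\|\le KW\log(k+2),\qquad 0\le j\le k.\tag{10}$$

**Step 3: variation of the multiplier.** With $i=[l]$, the actual step $l$ can be written as

$$z_{l+1}=J_i\big(z_l+\lambda A_i^*A_iw_i+(\lambda-\lambda_l)A_i^*s_l\big).$$

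Therefore

$$z_{k+1}=P_{k,j}z_j+u_j+\sum_{l=j}^{k-1}(\lambda-\lambda_l)P_{k,l}A_{[l]}^*s_l .$$

Put $\rho_l=\sqrt{\lambda_l}\|s_l\|$. Part (a), (9) and (10) give

$$\rho_k\le KW\sqrt{\frac{j+1}{k-j+1}}+KW\log(k+2)+K\sum_{l=j}^{k-1}\frac{|\lambda_k-\lambda_l|}{\sqrt{\lambda_k\lambda_l}}\,\frac{\rho_l}{k-l}.$$

For $k/2\le l<k$, the hypothesis implies $|\lambda_k-\lambda_l|/\sqrt{\lambda_k\lambda_l}\le K(k-l)/k$. Take $j=\lceil(1-\theta)k\rceil$ with $0<\theta\le1/2$. The last term is then at most $K\theta\max_{l<k}\rho_l$, with $K$ independent of $\theta$. Fixing $\theta$ small enough, we get

$$\rho_k\le KW\log(k+2)+\tfrac12\max_{l<k}\rho_l .$$

Induction proves (b). The final assertion follows from (a) if $\beta>1$, and from (b) otherwise. □

## 3. Convergence for exact data

Growing multipliers do no harm without noise. The proof uses an observation on square summable sequences that is familiar from projection pursuit [13].

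**Theorem 3.1 (Convergence for exact data).** *Under (M1), $x_k\to x^\dagger$. No upper bound on the multipliers is needed.*

*Proof.* Put $D_k=I-(I+\lambda_kA_{[k]}^*A_{[k]})^{-1}$, so that $D_k\le D_{k+N}$. Let $a_n$ be the sum of $\|D_k^{1/2}e_k\|$ over the $n$th cycle. By lemma 2.3(a), $\sum a_n^2<\infty$, and $\|D_k^{1/2}e_{nN}\|\le a_n$ for all $k<(n+1)N$.

Taking $k<N$ shows that every weak cluster point of $(e_{nN})$ lies in $\mathcal N$. Since $e_{nN}\perp\mathcal N$, we get $e_{nN}\rightharpoonup0$. Moreover,

$$|\langle e_0-e_{nN},e_{nN}\rangle|\le\sum_{k<nN}|\langle D_ke_k,e_{nN}\rangle|\le a_n\sum_{m<n}a_m\le K\sqrt n\,a_n .$$

The right side has lower limit $0$, so $\liminf\|e_{nN}\|=0$. As $\|e_k\|$ is nonincreasing, the theorem follows. □

## 4. Termination for noisy data

We begin with the positive results. The *modified method* is (4) with the test $\|r_k\|>\tau\delta_i$ replaced by $\|s_k\|>\tau\delta_i$, as in [5]. The passage from exact to noisy data follows the standard pattern of [11].

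**Theorem 4.1 (Semi-convergence).** *Assume (M1). Consider either method (4) with $\tau>\tau^*(\Lambda)$, or the modified method with any $\tau>1$. Then $k_*<\infty$ and*

$$\sum_{0\le n<k_*/N}\lambda_{nN}\le K\,\|x_0-x^\dagger\|^2\,(\min_i\delta_i)^{-2}.\tag{11}$$

*Moreover, $x_{k_*}^\delta\to x^\dagger$ as $\max_i\delta_i\to0$.*

*Proof.* Use (7) with $z=x^\dagger$, and put $M=\lambda_kA_iA_i^*$. An active step lowers the squared error by at least

$$\lambda_k\big(\langle(2I+M)s_k,s_k\rangle-2\delta_i\|s_k\|\big).$$

For the modified method, this is at least $2\tau(\tau-1)\lambda_k\delta_i^2$. For method (4), lemma 2.2 and $r_k=(I+M)s_k$ bound it below by

$$2\lambda_k\|s_k\|\Big(\frac{\|r_k\|}{\tau^*}-\delta_i\Big)\ge\frac{2\tau}{1+\Lambda}\Big(\frac\tau{\tau^*}-1\Big)\lambda_k\delta_i^2 .$$

Each cycle before $k_*$ contains an active step. This proves (11) and $k_*<\infty$.

Continue the iteration beyond $k_*$. No further step is active, because $\|(I+\lambda A_iA_i^*)^{-1}r\|$ is nonincreasing in $\lambda$. Hence $\|x_{k_*}^\delta-x^\dagger\|\le\|x_k^\delta-x^\dagger\|$ for every $k$.

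For fixed $k$ we have $x_k^\delta\to x_k$, by induction. Indeed, if $b_k\ne0$, then $r_k$ and $s_k$ have nonzero limits, so step $k$ is active for small noise. If $b_k=0$, then $h_k\to0$ and $x_{k+1}=x_k$. Thus $\limsup\|x_{k_*}^\delta-x^\dagger\|\le\|e_k\|$ for every $k$, and theorem 3.1 applies. □

For nondecreasing geometric multipliers, (11) shows that the modified method stops after $O(|\log\min_i\delta_i|)$ cycles. For method (4), the constant $\tau^*$ cannot be lowered.

**Theorem 4.2 (Sharpness).** *Fix $N\ge2$, $C>0$, multipliers satisfying (M1), and $1<\tau<\tau^*(\Lambda)$. There are a system in $\mathbb R^3$ with $\|A_i\|\le C$ and an initial guess with the following property. For every sufficiently small $\delta>0$, method (4) never stops for some data with $\delta_i=\delta$.*

*Proof.* By scaling, let $C=1$. Set $A_i=0$ and $y_i^\delta=0$ for $i\ge2$; these equations play no role. We first construct two equations in $\mathbb R^2$, with unit data $\eta_0,\eta_1$, whose limiting steps form a cycle with residuals larger than $\tau$.

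*First case: $\Lambda<\infty$.* By lemma 2.2, there are a positive definite $M\le\Lambda I$ and a unit vector $\eta$ with

$$2\|(I+M)\eta\|>\tau(2+t),\qquad t=\langle M\eta,\eta\rangle.$$

Put

$$A=(M/\Lambda)^{1/2},\qquad s=-\frac{2\eta}{2+t},\qquad v=A^{-1}(s+\eta),\qquad u=v+\Lambda As.$$

The step for $Ax=\eta$ with multiplier $\Lambda$ maps $u$ to $v$. Its initial residual has norm $\|(I+M)s\|>\tau$. By (7),

$$\|u\|^2-\|v\|^2=\Lambda\big((2+t)\|s\|^2-2\|s\|\big)=0.$$

So there is an orthogonal reflection $U$ that exchanges $u$ and $v$. Take $A_0=A$, $A_1=AU$ and $\eta_0=\eta_1=\eta$. The step for the second equation maps $v$ back to $u$, with the same residual.

*Second case: $\Lambda=\infty$.* With $0<\omega<1/\tau$, take

$$A_0=\operatorname{diag}(1,\omega),\quad A_1=\operatorname{diag}(\omega,1),\quad \eta_0=(0,1),\quad \eta_1=(1,0).$$

The limiting steps map every point to $A_i^{-1}\eta_i$. Both residuals along this cycle have norm $\sqrt{1+\omega^{-2}}>\tau$.

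In either case, the free steps for these two equations are contractions with a common ratio less than $1$, and they converge to the limiting steps. The free iteration from $0$ therefore approaches the cycle. Its residuals for these equations exceed $\tau$ from some index $k_0$ on.

Now use the operators $A_i\oplus1$, the exact solution $0$, the data $(\delta\eta_i,0)$ and $x_0=(0,0,1)$. For $k\ge k_0$, the first two coordinates keep both equations active. The third coordinate is nonzero and independent of $\delta$, so it keeps them active for $k<k_0$ when $\delta$ is small. □

The example becomes ill-posed after taking a direct sum with an injective compact operator on $\ell^2$. For orientation, $\lambda_k=2$ and $C=1$ give $\tau^*=4/\sqrt7\approx1.512$.

Next we fix the system and ask whether some $\tau$ works for geometric multipliers.

**Theorem 4.3 (Geometric multipliers).** *Assume (A2), (M2) and $x_0\ne x^\dagger$.*

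(a) *Suppose that $\|A_jx\|\le\kappa\|A_ix\|$ for all $i,j,x$. If $\tau>\kappa+1$, then (4) stops for all data satisfying (2).*

(b) *Suppose that no such $\kappa$ exists. Then, for every $\tau>1$, there are data with arbitrarily small levels $\delta_i=\|y_i^\delta-y_i\|>0$ for which every step is active.*

*Proof.* (a) Suppose the method never stops. Let $\bar y_i$ be the orthogonal projection of $y_i^\delta$ onto $\overline{\mathcal R(A_i)}$. Replacing $y_i^\delta$ by $\bar y_i$ does not change $h_k$. Put $\bar s_k=A_{[k]}x_{k+1}^\delta-\bar y_{[k]}$.

Given $\omega>0$, choose $w_i$ with $\|\bar y_i-A_iw_i\|\le\omega$. By (7), an active step with $i=[k]$ satisfies

$$\|x_k^\delta\|^2-\|x_{k+1}^\delta\|^2\ge\lambda_k\|\bar s_k\|^2-\|w_i\|^2-\lambda_k\omega^2 .$$

Summing over the active steps up to an active $k$ gives

$$\lambda_k\|\bar s_k\|^2\le\|x_0\|^2+(k+1)\max_i\|w_i\|^2+\omega^2\sum_{l\le k}\lambda_l .$$

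By (M2), and since $\omega$ is arbitrary, $\bar s_k\to0$ along the active steps.

Among the equations that are active infinitely often, choose $i$ with the smallest $\delta_i$. After a late active step for $i$, we have $\|A_i(x_{k+1}^\delta-x^\dagger)\|\le\delta_i+o(1)$. Every equation $j$ that is active infinitely often then has residual at most $(\kappa+1)\delta_j+o(1)<\tau\delta_j$. The other equations are no longer used. So no later step is active, a contradiction.

(b) Read indices modulo $N$. For some $i$, the quotient $\|A_{i+1}x\|/\|A_ix\|$ is unbounded on $X\setminus\mathcal N$. Given $R\ge2\tau+2$, we can therefore find vectors $w_l$ with

$$\|A_lw_{l-1}\|\ge R\,d_l,\qquad d_l:=\|A_lw_l\|>0,\qquad\text{for all }l.$$

To see this, fix $w\notin\mathcal N$ and put $w_{i+m}=R^{-m}w$ for $1\le m<N$. Then choose $w_i$ with $\|A_iw_i\|$ small enough and $\|A_{i+1}w_i\|$ large enough.

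Take $\eta_l=A_lw_l$ and $\delta_l=\varepsilon d_l$ in (6). By proposition 2.4(a), (A2) and (M2),

$$\|A_{[k]}(z_k-w_{[k-1]})\|\le K\sqrt{k+1}\,q^{-\alpha k/2}\to0 .$$

Hence $\|L_k\eta\|\ge(R-2)d_{[k]}$ for all $k\ge k_0$, say. For exact data, (7) gives $2\lambda_{k-1}\|A_{[k-1]}e_k\|^2\le\|e_0\|^2$. So (A2) yields $0<\|b_k\|\le Kq^{-\alpha k/2}$.

Put $\theta=\tau/(R-2)\le1/2$. If $k\ge k_0$ and $\|b_k+\varepsilon L_k\eta\|\le\tau\varepsilon d_{[k]}$, then

$$(1-\theta)\,\varepsilon\|L_k\eta\|\le\|b_k\|\le(1+\theta)\,\varepsilon\|L_k\eta\| .$$

This confines $\log(1/\varepsilon)$ to an interval of length $\log\frac{1+\theta}{1-\theta}$, lying to the right of $\frac\alpha2k\log q-K$. The union of these intervals has upper density at most

$$\frac2{\alpha\log q}\,\log\frac{1+\theta}{1-\theta}$$

in $(0,\infty)$. This is less than $1$ when $R$ is large. So there are arbitrarily small $\varepsilon$ with $\|r_k\|>\tau\delta_{[k]}$ for all $k\ge k_0$. For $k<k_0$, the same inequality holds for small $\varepsilon$ because $b_k\ne0$. □

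## 5. Image deblurring

In theorem 4.3(b) the noise is chosen adversarially. We now show that, for deblurring, random noise has the same effect and much slower growth of the multipliers suffices.

### 5.1. The model

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $X=L^2(\mathbb T^2)$, with variables $(t_1,t_2)$. The Gaussian blur $G$ of width $\sigma>0$ multiplies the Fourier coefficient of index $n\in\mathbb Z^2$ by $e^{-\sigma^2|n|^2/2}$. Partition $\mathbb T$ into arcs $I_0,\dots,I_{N-1}$ of positive length, and put

$$S_i=\mathbb T\times I_i,\qquad Y_i=L^2(S_i),\qquad A_ix=(Gx)|_{S_i}.$$

We identify $\prod_iY_i$ with $L^2(\mathbb T^2)$. The data are $y^\delta=Gx^\dagger+\varepsilon\xi$, with the true noise levels $\delta_i=\varepsilon\|\xi\|_{L^2(S_i)}$. We assume:

**(A3)** $\xi$ is a centered Gaussian element of $L^2(\mathbb T^2)$. For some $c_0>0$ and some integer $\nu\ge1$,
$$\mathbb E\langle\xi,\phi\rangle^2\ge c_0^2\|\phi\|_{H^{-\nu}}^2\qquad\text{for all }\phi\in L^2(\mathbb T^2).$$

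This covers every centered stationary Gaussian field whose power spectrum is summable and bounded below by a multiple of a negative power of $1+|n|$.

We use the $L^2$ form of Turán's inequality (see [15]). For every arc $I$ of positive length there is a constant $K$ such that

$$\|p\|_{L^2(\mathbb T)}\le e^{Km}\|p\|_{L^2(I)}\tag{12}$$

for all $m\ge1$ and all trigonometric polynomials $p$ of degree at most $m$. The first lemma is a standard consequence, in the manner of [14].

**Lemma 5.1.** *Each $A_i$ is injective. For every $\alpha\in(0,1)$ there is a constant $K$ with $\|Gx\|\le K\|A_ix\|^\alpha\|x\|^{1-\alpha}$ for all $x$.*

*Proof.* Let $\|x\|=1$ and $\omega=\|A_ix\|\le1$. Apply (12), in the variable $t_2$, to the part of $Gx$ with $|n_2|\le m$. The remainder has norm at most $e^{-\sigma^2m^2/2}$, so

$$\|Gx\|\le e^{Km}\big(\omega+2e^{-\sigma^2m^2/2}\big).$$

If $\omega=0$, letting $m\to\infty$ gives $Gx=0$, which is impossible. Take the least $m\ge1$ with $e^{-\sigma^2m^2/2}\le\omega$. Then $\|Gx\|\le K\omega\exp(K\sqrt{\log(1/\omega)})\le K\omega^\alpha$. □

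The second lemma shows that continuation from one strip to another is unstable in many directions.

**Lemma 5.2.** *Let $i\ne j$. For every large integer $\ell$ there is a subspace $V\subset X$ of dimension $(2\ell+1)^2$ such that, for $w\in V$,*

$$\|1_{S_i}Gw\|_{H^\nu(\mathbb T^2)}\le e^{-\ell}\|A_jw\|,\qquad\|w\|\le e^{K\ell^2}\|A_jw\| .\tag{13}$$

*Here $K$ is independent of $\ell$.*

*Proof.* After a rotation, $\overline{I_i}=[-a,a]$ with $0<a<\pi$. Put $g(t)=(1-\cos t)/(1-\cos a)$. Then $0\le g\le1$ on $I_i$, while $g\ge\varrho>1$ on some subarc of $I_j$.

Let $p=(1-g)^\nu g^{M\ell}$, where the integer $M$ is chosen below. Let $V$ consist of the functions $w=G^{-1}(p(t_2)f)$, where $f$ is a real trigonometric polynomial of degree at most $\ell$ in each variable. Applying (12) on the subarc gives

$$\|A_jw\|\ge(\varrho-1)^\nu\varrho^{M\ell}e^{-K\ell}\|f\|,$$

with $K$ independent of $M$. Fix $M$ so large that $\|A_jw\|\ge e^{2\ell}\|f\|$ for large $\ell$.

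The function $p$ vanishes to order $\nu$ at $\pm a$. Hence $1_{I_i}p$ has weak derivatives up to order $\nu$, all bounded by $K\ell^\nu$. Thus $\|1_{S_i}Gw\|_{H^\nu}\le K\ell^{2\nu}\|f\|$, which gives the first estimate.

Finally, $pf$ has degree $O(\ell)$ and $\|p\|_\infty\le e^{K\ell}$. So $\|w\|\le e^{K\ell^2}\|f\|$, which gives the second. □

### 5.2. Almost sure failure of the stopping rule

**Theorem 5.3.** *Consider the model of section 5.1. Assume (A3) and (M3), and fix $x_0\ne x^\dagger$. There is a constant $c>0$ such that the following holds almost surely. For every $\tau>1$ there is $\varepsilon_0=\varepsilon_0(\xi,\tau)>0$ such that, for all $0<\varepsilon<\varepsilon_0$, every step of (4) is active and*

$$\|r_k\|\ge\varepsilon\exp\big(c\sqrt{\log k}\big)\qquad\text{for all large }k.\tag{14}$$

*In particular, $k_*=\infty$, and the residuals and iterates tend to infinity in norm.*

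*Proof.* We study the free iteration through (6). Let $k$ be large, $i=[k-1]$ and $j=[k]$.

**Step 1: $L_k$ approximates analytic continuation.** For $w\in X$, put $\eta=1_{S_i}Gw$. These are the data of proposition 2.4 with $w_i=w$ and $w_l=0$ for $l\ne i$. Hence

$$\|A_i(z_k-w)\|\le Kk^{-\gamma}\|w\|,\qquad\|z_k-w\|\le Kk^{1/2}\|w\|.$$

Since $\eta_j=0$, we have $L_k\eta=A_jz_k$. Lemma 5.1, with $\alpha$ close to $1$, gives

$$\|L_k\eta-A_jw\|\le Kk^{-\gamma/2}\|w\| .\tag{15}$$

**Step 2: $L_k$ amplifies many directions.** Put $\ell=\lfloor c'\sqrt{\log k}\rfloor$ and take $V$ from lemma 5.2. Fix $c'>0$ small enough. By (13), the right side of (15) is then at most $\frac12\|A_jw\|$ for all $w\in V$ and all large $k$. Consequently,

$$\|L_k\eta\|\ge\tfrac12\|A_jw\|\ge\tfrac12e^\ell\|\eta\|_{H^\nu},\qquad w\in V.$$

In particular, $w\mapsto L_k\eta$ is injective on $V$. Its image contains a deterministic subspace $F_k$ of dimension $\ell^2$ that is orthogonal to $b_k$. For a unit vector $\phi=L_k\eta\in F_k$,

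$$1=\langle L_k^*\phi,\eta\rangle\le2e^{-\ell}\|L_k^*\phi\|_{H^{-\nu}} .$$

By (A3), the variance of $\langle L_k\xi,\phi\rangle$ is therefore at least $c_0^2e^{2\ell}/4$.

**Step 3: a small ball estimate.** Let $\Pi_k$ be the orthogonal projection onto $F_k$. In an eigenbasis of its covariance, $\Pi_kL_k\xi$ has $\ell^2$ independent Gaussian coordinates. Each has density at most $e^{-\ell}/c_0$. Thus, for large $k$,

$$\mathbb P\big(\|\Pi_kL_k\xi\|\le e^{\ell/2}\big)\le\big(2e^{-\ell/2}/c_0\big)^{\ell^2}\le e^{-\ell^3/4}.$$

Since $\ell^3$ is of order $(\log k)^{3/2}$, these probabilities are summable in $k$. By the Borel–Cantelli lemma, almost surely $\|\Pi_kL_k\xi\|>e^{\ell/2}$ for all large $k$.

**Step 4: conclusion.** Fix such a realization. Because $\Pi_kb_k=0$, for all large $k$ we have

$$\|b_k+\varepsilon L_k\xi\|\ge\varepsilon\|\Pi_kL_k\xi\|>\varepsilon e^{\ell/2},$$

simultaneously for every $\varepsilon>0$. This is (14) for the free iteration.

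Given $\tau$, the right side exceeds $\tau\varepsilon\|\xi\|\ge\tau\delta_{[k]}$ for $k\ge k_0$, where $k_0$ does not depend on $\varepsilon$. For each $k<k_0$ we have $b_k\ne0$, so $\|r_k\|>\tau\delta_{[k]}$ once $\varepsilon$ is small. Hence (4) coincides with the free iteration. □

The theorem also holds for the initial guess $x_0=y^\delta$ used in [8], provided $x^\dagger$ is not constant. In that case $e_0=Gx^\dagger-x^\dagger\ne0$, and $L_k$ is defined with $z_0=\eta$. Step 1 is unchanged, because $\|\eta\|\le\|w\|$.

### 5.3. Remarks on discretization and on slow growth

A discretized iteration may stop, as it does in [8]. However, its output cannot remain bounded under refinement.

**Corollary 5.4.** *In theorem 5.3, assume also (M2). Almost surely, the following holds for every $\tau>1$ and $0<\varepsilon<\varepsilon_0$. Consider a sequence of approximating problems whose operators $X\to Y_i$, data, noise levels and initial guesses converge in norm to those above. If (4) stops on each of them, then the stopping indices and the norms of the returned iterates tend to infinity.*

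*Proof.* We first show that almost surely $\xi|_{S_i}\notin\mathcal R(A_i)$ for every $i$. Let $\phi_n=1_{S_i}\cos(nt_1)$. Then $\|G\phi_n\|\le Ke^{-\sigma^2n^2/2}$ and $\|\phi_n\|_{H^{-\nu}}\ge n^{-\nu}/K$. If $\xi|_{S_i}=A_iw$ with $\|w\|\le R$, then $|\langle\xi,\phi_n\rangle|\le R\|G\phi_n\|$. By (A3), this event has probability at most $KRn^\nu e^{-\sigma^2n^2/2}$. Let $n\to\infty$ and take the union over $R\in\mathbb N$.

Any finite number of the strict inequalities $\|r_k\|>\tau\delta_{[k]}$ persist under approximation. So the index $k$ of the last active step tends to infinity along the sequence of problems.

In each approximating problem, (7) gives $\|x_{l+1}^\delta\|^2\le\|x_l^\delta\|^2+\frac12\lambda_l\|y^\delta\|^2$. By (M2), $\|h_k\|\le K\sqrt{\lambda_k}$. With $i=[k]$, the returned iterate therefore satisfies

$$\|A_i^*(A_ix_{k+1}^\delta-y_i^\delta)\|=\|h_k\|/\lambda_k\to0,$$

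where the operator and data are those of the approximating problem.

Suppose a subsequence of the returned iterates is bounded. We may assume that $i$ is fixed and that the subsequence converges weakly to some $x$. Then $A_i^*(A_ix-y_i^\delta)=0$ for the original problem. The operator $A_i^*$ is extension by zero followed by $G$, so it is injective. Hence $\xi|_{S_i}\in\mathcal R(A_i)$, a contradiction. □

Condition (M3) in theorem 5.3 cannot be weakened to $\lambda_k\to\infty$.

**Proposition 5.5.** *For the operators of section 5.1, let $\eta=y^\delta-y\in H^\mu(\mathbb T^2)$ with $\mu\ge0$. If $\inf_k\lambda_k>0$ and $\lambda_k=O((\log k)^\mu)$, then (4) stops for every $\tau>1$.*

*Proof.* For large $m$, let $\eta^{(m)}$ be the Fourier truncation of $\eta$ to the indices with $e^{\sigma^2|n|^2}\le\sqrt m$. Put $z=x^\dagger+G^{-1}\eta^{(m)}$. Then

$$\|x_0-z\|^2=O(\sqrt m),\qquad \omega_m^2:=\|y^\delta-Gz\|^2=o((\log m)^{-\mu}).$$

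By (7) and $\|r_k\|\le\|s_k\|+\|h_k\|$, an active step lowers $\|x_k^\delta-z\|^2$ by at least

$$\|h_k\|^2+\lambda_k\|s_k\|^2-\lambda_k\omega_m^2\ge\tfrac12\min\{1,\lambda_k\}\,\tau^2\min_i\delta_i^2-\lambda_k\omega_m^2 .$$

If each of the first $m$ cycles contains an active step, the total decrease is at least $cm-o(m)$ with $c>0$. For large $m$ this exceeds $\|x_0-z\|^2$, which is impossible. □

## 6. Conclusions and future work

For one equation, geometric multipliers and the discrepancy principle give a fast regularization method. Splitting the same Gaussian deblurring problem into two strips destroys this property almost surely, for every discrepancy constant, under the assumptions of theorem 5.3. The range-relaxed method of [8] does stop on this problem, so its advantage over the geometric choice goes beyond the number of steps. Nondecreasing a priori multipliers remain usable if $\tau>\tau^*(\Lambda)$, or if the residual is tested after the step.

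Several points remain open. We have not treated the borderline value $\tau=\tau^*(\Lambda)$. For deblurring, we have not located the transition between the logarithmic growth of proposition 5.5 and the power growth of theorem 5.3. Finally, our results are asymptotic and concern square integrable noise. They do not establish the cause of the cycle counts in [8], which were obtained on a fixed grid with white noise.
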